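\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Sharp Growth Threshold for Exact Tracking of Entire Optimal Points
in Gradient Based Online Quadratic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far exact tracking in online optimization extends beyond polynomially varying optimal points. The cost is quadratic with a fixed unknown Hessian of condition number at most $\kappa$, one exact gradient is evaluated per step, and the optimal point is an entire function of time. The limit is growth $e^{\tau_*\sqrt{|z|}}$ in the complex plane, where
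$\tau_*=2\big(\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)^{1/2}$.
A single linear algorithm, with time-varying gains and unbounded memory, has zero steady-state error on every optimal point of smaller type. On the other hand, every algorithm has unbounded error on some problem of type at most $\tau_*$. This holds for linear algorithms in dimension one, and for nonlinear and randomized algorithms in infinite dimension. For optimal points of order at most $\sigma\in(0,\frac12)$, the optimal error in the same two settings is $e^{-R\sqrt{t\log t}}$, and we find the critical constant $R$.
\end{abstract}

\section{INTRODUCTION}
In online optimization, an algorithm follows the minimizer of a cost function which changes while it is being minimized. Such problems are common in control, signal processing and learning. If only the speed of the minimizer is bounded, then a nonzero tracking error cannot be avoided \cite{madden}. Zero steady-state error requires further structure, and it is natural to ask how little structure is enough.

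Control theory has supplied answers when the time variation has a finite dimensional model. The internal model principle is used in \cite{bastianello,imp} to design and characterize exactly tracking algorithms, and the model is identified online in \cite{weerelt}. Wu, Petersen and Shames \cite{wps} consider quadratic costs whose optimal point is a polynomial of degree $n-1$. Building on the gain margin approach of \cite{kt,ups}, they show that the best convergence rate of a linear time-invariant algorithm is $\rho^{1/n}$, where $\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ is the heavy ball rate. Van Scoy and Bianchin give a corresponding bound for algorithms of minimal order \cite{vsb1}, and a synthesis procedure for smooth strongly convex costs \cite{vsb2}. The example in \cite{wps} starts from a non-polynomial trajectory, but its Taylor series has to be truncated. Since $\rho^{1/n}\to1$, these results do not say whether an infinite Taylor series can be tracked at all.

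This paper answers that question for the classical growth classes of entire functions. We show that the optimal points of growth at most order $\frac12$ and type $\tau$ can all be tracked if and only if
\[
\tau^2/4<\log(1/\rho).
\]
Sufficiency is shown with a linear time-varying algorithm. Necessity holds for linear algorithms in every dimension, and for all gradient based algorithms in infinite dimension. Below order $\frac12$, we also find the optimal convergence rate which replaces $\rho^{1/n}$. We are not aware of an earlier threshold or rate for these classes. The condition resembles the data rate theorem \cite{nair}: in the proofs, the set of possible trajectories gains volume by a factor $e^{\tau^2/4}$ per step, and one gradient can reduce volume by no more than the factor $\rho$.

Our algorithm keeps the form of the optimal transfer function of \cite{wps}, but replaces its Blaschke product by a triangular contraction. This replacement is standard in time-varying interpolation \cite{dewilde}. Our lower bound for general algorithms reveals a random orthogonal matrix one vector at a time, as in \cite{chewi,dem,shamir}. Those papers bound query complexity up to constant factors, whereas the threshold requires the exact loss of volume per gradient.

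Section \ref{sec2} states the problem and the classical facts that we use. Section \ref{sec3} contains the main results and their proofs. An example is given in Section \ref{sec4}, and Section \ref{sec5} concludes.

\section{Problem Formulation and Preliminary Results}\label{sec2}

\subsection{Problem formulation}
Throughout, $L>m>0$ are given, $\kappa=L/m$, and
\begin{equation}
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \gamma=\log\frac1\rho,\qquad \tau_*=2\sqrt\gamma .
\end{equation}
The space $\mathscr H$ is either $\R^p$ or the real sequence space $\ell^2$. As in \cite{wps}, the cost at time $t=0,1,\dots$ is
\begin{equation}\label{cost}
f(x,t)=\tfrac12\big\langle x-x^*(t),\Delta(x-x^*(t))\big\rangle,\qquad \Delta=\Delta^T,\quad mI\preceq\Delta\preceq LI,
\end{equation}
up to a term which does not depend on $x$. In place of a polynomial, the optimal point is a power series
\[
x^*(z)=\sum_{k\ge0}a_kz^k,\qquad a_k\in\mathscr H,
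\]
which converges for all $z\in\mathbb C$. We call $(\Delta,x^*)$ a \emph{problem}. The algorithm knows $m$ and $L$, but not $\Delta$ or the $a_k$.

\begin{definition}
The \emph{type} of $x^*$, always taken with respect to order $\frac12$, is
\[
\tau(x^*)=2\limsup_{k\to\infty}\big(k!^2\|a_k\|\big)^{1/(2k)}\in[0,\infty].
\]
Also, $x^*$ has \emph{order at most} $\sigma$ if $\|a_k\|=O(k!^{-1/\sigma'})$ for every $\sigma'>\sigma$.
\end{definition}

These are the usual notions \cite{boas}. We write
\begin{equation}\label{ck}
c_k(\tau)=\frac{(\tau/2)^{2k}}{k!^2},\qquad\text{so that}\qquad
\sum_kc_k(\tau)r^k\le\Big(\sum_k\frac{(\tau\sqrt r/2)^k}{k!}\Big)^2=e^{\tau\sqrt r}.
\end{equation}
By (\ref{ck}) and Cauchy's estimate, $\tau(x^*)$ is the infimum of the $\tau>0$ such that $\|x^*(z)\|=O(e^{\tau\sqrt{|z|}})$ on $\mathbb C$. Hence $\tau(wx^*)\le\tau(w)+\tau(x^*)$ for scalar entire $w$. Polynomials and functions of order less than $\frac12$ have type zero.

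\begin{definition}
A \emph{general algorithm} chooses an estimate $x(t)$ and a query point $y(t)$ as measurable functions of a random seed and of $g(0),\dots,g(t-1)$. It then receives $g(t)=\nabla_xf(y(t),t)$. A \emph{linear algorithm} is one of the form
\begin{equation}\label{linear}
y(t)=x(t)=-\sum_{s<t}C_{t,s}\,g(s),
\end{equation}
where the real gains $C_{t,s}$ do not depend on the problem. The tracking error is $e(t)=x(t)-x^*(t)$.
\end{definition}

The form (\ref{linear}) includes the recursions of \cite{wps} started from rest, even with time-varying parameters.

\subsection{Preliminary results}
We use three classical facts about polynomials.

\begin{lemma}\label{classical}
(a) (Coppersmith and Rivlin \cite{cr}.) There are absolute constants $b_1,b_2$ such that every real polynomial $q$ of degree $n\le T$, with $T$ a positive integer, satisfies
$\max_{[0,T]}|q|\le b_1e^{b_2n^2/T}\max_{s=0,\dots,T}|q(s)|$.

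(b) (Bernstein; see \cite[Ch.~8]{trefethen}.) Let $F$ be entire and real on $\R$, and let $N,\eta>0$. Suppose $|F|\le M$ on the ellipse $\{t+N\sinh^2(\eta+i\vartheta):\vartheta\in\R\}$, whose foci are $t-N$ and $t$. Then for each $n\ge1$, some real polynomial $q$ of degree less than $n$ satisfies $|F-q|\le2Me^{-2n\eta}/(1-e^{-2\eta})$ on $[t-N,t]$.

(c) (Remez; see \cite[Sec.~5.1]{be}.) If $\mathscr E\subset[m,L]$ has Lebesgue measure $|\mathscr E|>0$, then every real polynomial $q$ satisfies $\max_{[m,L]}|q|\le(4(L-m)/|\mathscr E|)^{\deg q}\sup_{\mathscr E}|q|$.
\end{lemma}

For a real matrix $\Phi$, let $\vol\Phi=\det(\Phi^T\Phi)^{1/2}$, and let $\Phi_{\mathscr I}$ consist of the rows with index in $\mathscr I$.

A \emph{kernel} is a real symmetric matrix $K=[K(s,t)]_{s,t\ge0}$ whose leading $t\times t$ blocks $K_t$ are all positive semi-definite. We write $K\preceq K'$ if $K'-K$ is a kernel. Define
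\begin{equation}\label{dt}
d_t(K)=\frac{\det(I+K_{t+1})}{\det(I+K_t)}=\min\big\{v^T(I+K_{t+1})v:\ v=(v_0,\dots,v_t),\ v_t=1\big\}.
\end{equation}
The second expression is the variational formula for a Schur complement. It shows that $d_t$ is monotone in $K$.

We will use kernels of the form
\begin{equation}\label{kernel}
K(s,t)=v(s)v(t)\sum_kc_k^2(st)^k,\qquad c_k>0,\quad v(t)>0.
\end{equation}
With $\phi(t)=v(t)(c_kt^k)_{k\ge0}$, we have $\det(I+K_t)=\det(I+\sum_{s<t}\phi(s)\phi(s)^T)$. The rank one update formula then gives
\begin{equation}\label{pred}
d_t(K)=1+\sup\Big\{v(t)^2F(t)^2:\ F(z)=\sum_ku_kc_kz^k,\ \ \sum_ku_k^2+\sum_{s<t}v(s)^2F(s)^2\le1\Big\},
\end{equation}
where the $u_k$ are real.

We say that a sequence $\zeta(t)\in\mathscr H$ is \emph{dominated} by $K$ if $[\langle\zeta(s),\zeta(t)\rangle]\preceq MK$ for some $M<\infty$. By the Cauchy--Schwarz inequality, $v(t)\sum_ka_kt^k$ is dominated by (\ref{kernel}) whenever $\sum_k\|a_k\|^2/c_k^2<\infty$.

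\section{Main Results}\label{sec3}
Our first result bounds the growth that can be tracked.

\begin{theorem}\label{thm1}
Consider any general algorithm on $\mathscr H=\ell^2$, or any linear algorithm on $\mathscr H=\R$. There is a problem with $\tau(x^*)\le\tau_*$ for which $\sup_t\|e(t)\|=\infty$ with probability one.
\end{theorem}

The next result shows that the bound is tight.

\begin{theorem}\label{thm2}
Let $0\le\beta<\tau_*$. There is a linear algorithm, depending only on $m$, $L$ and $\beta$, such that for every $\mathscr H$ and every problem with $\tau(x^*)<\tau_*-\beta$,
\[
\|e(t)\|=O\big(t^{-1}e^{-\beta\sqrt t}\big).
\]
In particular, the algorithm with $\beta=0$ has zero steady-state error whenever $\tau(x^*)<\tau_*$.
\end{theorem}

Since $\sqrt\kappa=\coth(\gamma/2)$, the two theorems give an optimal gain margin.

\begin{corollary}\label{cor}
Let $\tau>0$. Consider either linear algorithms on any $\mathscr H$, or general algorithms on $\ell^2$. Some algorithm has $e(t)\to0$ for all problems with $\tau(x^*)\le\tau$ if and only if $\kappa<\coth^2(\tau^2/8)$.
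\end{corollary}

Below order $\frac12$, the convergence rate can also be determined.

\begin{theorem}\label{thm3}
Let $0<\sigma<\frac12$ and $R_\sigma=\sqrt{(1/\sigma-2)\gamma}$. For $R>0$, consider the bound
\begin{equation}\label{rate}
\|e(t)\|=O\big(e^{-R\sqrt{t\log t}}\big).
\end{equation}
(i) If $R<R_\sigma$, then some linear algorithm satisfies (\ref{rate}) for every $\mathscr H$ and every problem with $x^*$ of order at most $\sigma$.

(ii) If $R>R_\sigma$, then for any general algorithm on $\ell^2$, or any linear algorithm on $\R$, there is a problem with $x^*$ of order at most $\sigma$ for which (\ref{rate}) fails with probability one.
\end{theorem}

The proofs rest on a sequence of lemmas. Lemmas \ref{synthesis}--\ref{small} construct the algorithms, and Lemmas \ref{general}--\ref{volume} give the lower bounds. In the first lemma, a bound on $d_t$ takes the place of the Pick condition in \cite{wps}.

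\begin{lemma}\label{synthesis}
Let $w(t)>0$, and let $K^1\preceq K^2\preceq\cdots$ be kernels with $\limsup_td_t(K^j)<\rho^{-2}$ for each $j$. There is a linear algorithm such that $\|e(t)\|=O(t^3/w(t))$ for every problem in which $wx^*$ is dominated by some $K^j$.
\end{lemma}

\textit{Proof:}
We first merge the kernels. Choose $\varepsilon_j\in(0,2^{-j}]$ successively so that $\varepsilon_jK^j(t,t)\le2^{-j}$ for $t\le j$, and
\[
d_t(\varepsilon_1K^1+\dots+\varepsilon_jK^j)<\rho^{-2}\qquad\text{for all }t.
\]
To see that this is possible, note that the partial sum is $\preceq K^j$. This handles all $t$ beyond a time which does not depend on $\varepsilon_j$. The finitely many other $t$ are handled by continuity when $\varepsilon_j$ is small. The series $K=\sum_j\varepsilon_jK^j$ converges entrywise, satisfies $d_t(K)\le\rho^{-2}$ for all $t$, and dominates every sequence which is dominated by some $K^j$.

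Let $I+K=\Lambda\Lambda^T$ be the Cholesky factorization, so that $\Lambda$ is lower triangular with diagonal entries $\sqrt{d_t(K)}$. Put
\[
B=\diag\big(\rho\sqrt{d_t(K)}\big)\Lambda^{-1}.
\]
Then $B$ is lower triangular, all its diagonal entries equal $\rho$, and
\begin{equation}\label{contraction}
BB^T+BKB^T\preceq I.
\end{equation}
Let $W=\diag(w(t))$, $k_0=\frac{L-m}{4Lm}$ and $\xi=\frac{L+m}{L-m}=\frac12(\rho+\rho^{-1})$. Define
\begin{equation}\label{gains}
C=k_0W^{-1}\big(B+B^{-1}-2\xi I\big)W.
\end{equation}
This matrix is strictly lower triangular, so it defines an algorithm (\ref{linear}).

Now fix $t$ and restrict all matrices and signals to the times $0,\dots,t$. Write $\Delta^{-1}=2k_0(\xi I-X)$, so that $X=X^T$ and $\|X\|\le1$. The operator $X$ acts on $\mathscr H$ and commutes with the matrices acting on the time index. From $-Cg=x=x^*+\Delta^{-1}g$, we obtain
\begin{equation}\label{loop}
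k_0(I-2XB+B^2)Wg=-BWx^*.
\end{equation}
By domination and (\ref{contraction}), $\|BWx^*\|^2\le M\tr(BKB^T)\le M(t+1)$, with $M$ independent of $t$.

For $|\omega|=1$, let $Q=(I-\omega B)^{-1}$. Since $\|B\|\le1$,
\[
Q+Q^*=Q^*(2I-\omega B-\bar\omega B^T)Q\succeq0.
\]
The matrix $Q$ is lower triangular with diagonal entries $(1-\omega\rho)^{-1}$. Its entries below the diagonal are entries of $Q+Q^*$, and so have modulus at most $2/(1-\rho)$. Hence $\|Q\|\le2(t+1)/(1-\rho)$. Finally, $I-2\cos\vartheta\,B+B^2=(I-e^{i\vartheta}B)(I-e^{-i\vartheta}B)$, so the spectral theorem for $X$ gives
\[
\|(I-2XB+B^2)^{-1}\|\le4(t+1)^2/(1-\rho)^2.
\]
Thus (\ref{loop}) yields $w(t)\|g(t)\|=O(t^{5/2})$. The lemma follows from $\|e(t)\|\le\|g(t)\|/m$.
\hfill$\blacksquare$

\begin{remark}
If $W^{-1}BW$ in (\ref{gains}) is replaced by the transfer function $\rho\big((z-1)/(z-\rho^{2/n})\big)^n$, then one recovers the optimal algorithm of \cite{wps}.
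\end{remark}

By (\ref{pred}), bounding $d_t$ is an extrapolation problem. For polynomials, it is solved by the classical Gram determinant of the Hahn weight. We include the short calculation.

\begin{lemma}\label{hahn}
Let $\alpha\ge0$ and $1\le n\le N$ be integers, and let $\mu(s)=(s+\alpha)!/s!$. Every real polynomial $q$ of degree less than $n$ satisfies
\[
\mu(N)q(N)^2\le\Big(\exp\frac{n(n+\alpha)}{N-n+1}-1\Big)\sum_{s=0}^{N-1}\mu(s)q(s)^2.
\]
\end{lemma}

\textit{Proof:}
Let $H_N=[\sum_{s<N}\mu(s)s^{i+j}]_{0\le i,j<n}$, and let $(s)_j$ denote the falling factorial. Replacing $s^i$ and $s^j$ by the monic polynomials $(s+\alpha+i)_i$ and $(s)_j$ does not change the determinant. The new entries are
\[
\sum_{s<N}(s+\alpha+i)_{\alpha+i+j}=\frac{1}{\alpha+i+j+1}\cdot\frac{(N+\alpha+i)!}{(N-j-1)!}.
\]
Taking out the row and column factors gives
\[
\frac{\det H_{N+1}}{\det H_N}=\prod_{k<n}\Big(1+\frac{\alpha+2k+1}{N-k}\Big)\le\exp\frac{n(n+\alpha)}{N-n+1}.
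\]
By the rank one update formula, the left side is one plus the best constant in the claimed inequality.
\hfill$\blacksquare$

\begin{lemma}\label{half}
Let $\tau>0$, and let $K^\tau$ be the kernel (\ref{kernel}) with $c_k=c_k(\tau)$ and $v\equiv1$. Then $\limsup_td_t(K^\tau)\le e^{\tau^2/2}$.
\end{lemma}

\textit{Proof:}
Let $t$ be large, let $T=t-1$, and let $F$ be admissible in (\ref{pred}). All estimates below are uniform in $F$. By (\ref{ck}), $|F(z)|\le e^{\tau\sqrt{|z|}}$.

For $k\ge e\tau\sqrt t$, we have $c_kt^k\le(e\tau\sqrt t/(2k))^{2k}\le4^{-k}$. Hence on $[0,t]$, the function $F$ is within $1$ of a polynomial of degree at most $e\tau\sqrt t$. This polynomial is bounded by $2$ at $0,\dots,T$. Lemma \ref{classical}(a) therefore gives $|F|\le M$ on $[0,T]$, where $M\ge1$ depends only on $\tau$.

We next show that
\begin{equation}\label{pl}
\big|F\big(T(1+y^2)^2\big)\big|\le Me^{2\tau\sqrt T|\re y|}\qquad\text{for all complex }|y|\le1.
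\end{equation}
Consider $F(T(1+y^2)^2)e^{-2\tau\sqrt Ty}$ on the half disk $|y|\le1$, $\re y\ge0$. On the diameter, the argument of $F$ lies in $[0,T]$, so the modulus is at most $M$. On the arc, $|1+y^2|=2\re y$, so the modulus is at most $1$. The maximum principle and the symmetry $y\mapsto-y$ give (\ref{pl}).

Fix $\theta>1$, choose $\eta>0$ with $\sinh\eta<\theta\eta$, and let $N=\lfloor\sqrt t\rfloor$. A point of the ellipse in Lemma \ref{classical}(b) has the form $t+N\zeta^2$, where $\sinh\eta\le|\zeta|\le\cosh\eta$ and $|\re\zeta|\le\sinh\eta$. It equals $T(1+y^2)^2$ for some
\[
y=\sqrt{N/(2T)}\;\zeta\,(1+o(1)),
\]
uniformly in $\zeta$. By (\ref{pl}), $|F|\le M\exp\big(\tau\sqrt{2N}(\sinh\eta+o(1))\big)$ on the ellipse.

Take $n=\lceil\theta\tau\sqrt{N/2}\rceil$, so that $2n\eta\ge\tau\sqrt{2N}\,\theta\eta$. Lemma \ref{classical}(b) gives a polynomial $q$ of degree less than $n$ with $|F-q|=O(e^{-c\sqrt N})$ on $[t-N,t]$, for some $c>0$. In particular, $\sum_{s=t-N}^{t-1}q(s)^2\le1+o(1)$. We apply Lemma \ref{hahn} on this window, with $\alpha=0$. Since $n^2/(N-n+1)\to\theta^2\tau^2/2$, we obtain
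\[
1+F(t)^2\le e^{\theta^2\tau^2/2}+o(1).
\]
Now use (\ref{pred}) and let $\theta\downarrow1$.
\hfill$\blacksquare$

\begin{lemma}\label{small}
Let $0<\sigma<\frac12$, $\chi=\frac1{2\sigma}-1$ and $R>0$. Let $E(t)=R\sqrt{t\log t}$, with $E(0)=0$. The kernel (\ref{kernel}) with $c_k=k!^{-1/\sigma}$ and $v=e^E$ satisfies $\limsup_td_t(K)\le e^{R^2/\chi}$.
\end{lemma}

\textit{Proof:}
Fix $\theta>1$. For large $t$, put
\[
n=\big\lceil\theta(R/\chi)\sqrt{t/\log t}\,\big\rceil,\qquad\alpha=\lceil\theta E(t)\rceil.
\]
Let $F$ be admissible in (\ref{pred}), and let $q$ be its Taylor polynomial of degree $n-1$. For $k\ge n$,
\[
c_kt^k\le\big(t(e/n)^{1/\sigma}\big)^k=t^{-(\chi+o(1))k}.
\]
Hence $|F-q|\le e^{-(\theta+o(1))E(t)}$ on $[0,t]$. It follows that $\sum_{s<t}v(s)^2q(s)^2\le1+o(1)$ and $v(t)|F(t)-q(t)|=o(1)$.

We claim that the weight $\mu$ of Lemma \ref{hahn} satisfies
\begin{equation}\label{weights}
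\mu(s)/\mu(t)\le v(s)^2/v(t)^2,\qquad s=0,\dots,t.
\end{equation}
Indeed, uniformly for $t/9\le j\le t$,
\[
\log\frac{\mu(j)}{\mu(j-1)}=(1+o(1))\frac\alpha j,\qquad 2\big(E(j)-E(j-1)\big)=(1+o(1))\frac{E(j)}j.
\]
Summing over $s<j\le t$ proves (\ref{weights}) for $s\ge t/9$. For $s<t/9$, we have $\log(\mu(t)/\mu(s))\ge(1+o(1))\alpha\log9\ge2E(t)$, which again gives (\ref{weights}).

Since $n(n+\alpha)/(t-n+1)\to\theta^2R^2/\chi$, Lemma \ref{hahn} with $N=t$ and (\ref{weights}) give $1+v(t)^2F(t)^2\le e^{\theta^2R^2/\chi}+o(1)$. Now let $\theta\downarrow1$.
\hfill$\blacksquare$

We turn to the lower bounds. The next two lemmas show that $t$ gradients cannot reduce an $n$-dimensional volume by much more than the factor $\rho^t$, however large $n$ is.

\begin{lemma}\label{general}
There is a constant $c>0$, depending only on $\kappa$, with the following property. Let $\phi:\R\to\R^n$ be a polynomial map, and let $\Phi$ have rows $\phi(s)^T$ for $s=0,\dots,t-1$. Let $\mathscr I\subset\{0,\dots,t-1\}$ satisfy $\vol\Phi_{\mathscr I}>0$, and let $\varepsilon>0$. Then there are $p$ and a random problem on $\R^p$, with $x^*=A\phi$ and $\|A\|\le1$, on which every deterministic general algorithm satisfies
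\begin{equation}\label{volbound}
\max_{s\in\mathscr I}\|e(s)\|\ge c\,t^{-1/2}\big(\rho^t\vol\Phi_{\mathscr I}\big)^{1/n}
\end{equation}
with probability at least $1-\varepsilon$.
\end{lemma}

\textit{Proof:}
Let $U$ be a Haar distributed orthogonal $p\times p$ matrix, and let $J$ consist of the first $n$ columns of $I_p$. Put
\[
G=I-\rho U,\qquad\Delta=\tfrac14(\sqrt L+\sqrt m)^2G^TG,\qquad A=(1-\rho)G^{-1}J.
\]
The singular values of $G$ lie in $[1-\rho,1+\rho]$. Hence $mI\preceq\Delta\preceq LI$ and $\|A\|\le1$. Moreover, $\Delta A$ is a fixed multiple of $J-\rho U^TJ$. We can therefore run the algorithm by first revealing $U^TJ$, one column at a time, and then revealing $Uy(s)$ and $U^Ty(s)$ for $s=0,\dots,t-1$. We call a product with $U$ a forward request, and a product with $U^T$ a backward request.

At any stage, let $V$ be the span of the inputs of the forward requests and the outputs of the backward requests completed so far. Let $Z$ be the span of the columns of $J$ and all inputs and outputs so far, including the current input. Then $V+UV\subset Z$. By invariance of Haar measure, given the history, $U$ restricted to $V^\perp$ is a uniformly distributed isometry onto $(UV)^\perp$. Thus a request whose answer is not already known adds one unit vector $v\perp V$ to $V$, as follows.
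\begin{itemize}
\item For a forward request, $v$ is a known vector in $Z$, and the new vector $Uv$ is uniform on the unit sphere of $(UV)^\perp$.
\item For a backward request, $Uv$ is a known vector in $Z$, and the new vector $v$ is uniform on the unit sphere of $V^\perp$.
\end{itemize}
After the last request, we add the estimates $x(0),\dots,x(t-1)$ to $Z$. We put $Z_1=Z\cap V^\perp$, and also count as new the images under $U$ of an orthonormal basis of $Z_1$. These images are not added to $Z$.

We always have $\dim Z\le\ell:=2n+4t$. So the projection of each new vector onto the current $Z$ has conditional mean square at most $\ell/(p-\ell)$. By Markov's inequality, all these projections have norm at most $p^{-1/4}$, except with probability $O(p^{-1/2})$. We work on this event. Below, $o(1)$ refers to $p\to\infty$ with $t$ and $\phi$ fixed, and is uniform over algorithms. We write $P_V$ for the orthogonal projection onto $V$.

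We maintain a $p\times n$ matrix $Y$, initially $J$. Its columns lie in $Z$, the columns of $J-Y$ lie in $GV$, and after $r$ forward requests
\begin{equation}\label{invariant}
\|Y\|\le1+o(1),\qquad\|P_VY\|=o(1),\qquad\vol Y\ge\rho^r-o(1).
\end{equation}
A backward request leaves $Y$ unchanged. It preserves (\ref{invariant}) because $v^TY=o(1)$. A forward request which adds $v$ replaces $Y$ by
\[
Y'=Y-Gvv^TY=(I-vv^T)Y+\rho\,(Uv)v^TY.
\]
Since $Uv$ is almost orthogonal to $Z$, we have $P_{V+\R v}Y'=o(1)$ and
\[
Y'^TY'=Y^T\big(I-(1-\rho^2)vv^T\big)Y+o(1).
\]
The main term has determinant $(1-(1-\rho^2)\|Pv\|^2)\det(Y^TY)\ge\rho^2\det(Y^TY)$, where $P$ projects onto the range of $Y$. Hence all the stated properties are preserved.

Now consider the final $V$, $Z$ and $Y$, and fix $s\in\mathscr I$. Since $(J-Y)\phi(s)\in GV$ and $x(s)\in Z$, we can write
\[
b:=\frac{Ge(s)}{1-\rho}=G(z_0+z_1)-Y\phi(s),\qquad z_0\in V,\quad z_1\in Z_1.
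\]
Projecting onto $Z^\perp$ gives $P_{Z^\perp}b=-\rho P_{Z^\perp}Uz_1$. So $\|z_1\|\le2\|b\|/\rho$ for large $p$. Projecting onto $V$ gives
\[
(1-\rho)\|z_0\|\le\|P_VGz_0\|\le\|b\|+2\|z_1\|+o(1).
\]
Therefore $\|Y\phi(s)\|\le\|b\|+2\|z_0\|+2\|z_1\|\le M\|e(s)\|+o(1)$, where $M$ depends only on $\rho$. On the other hand, the inequality of arithmetic and geometric means gives
\[
\sum_{s\in\mathscr I}\|Y\phi(s)\|^2=\tr\big(Y^TY\,\Phi_{\mathscr I}^T\Phi_{\mathscr I}\big)\ge n\big(\vol Y\,\vol\Phi_{\mathscr I}\big)^{2/n}.
\]
Together with (\ref{invariant}) for $r=t$, this proves (\ref{volbound}) with $c=1/(2M)$ once $p$ is large.
\hfill$\blacksquare$

For a linear algorithm on $\R$ with $\Delta=\lambda$, the errors at times $0,\dots,t-1$ are $e=-S_t(\lambda)x^*$. Here $S_t(\lambda)=(I+\lambda C_t)^{-1}$, and $C_t$ is the leading $t\times t$ block of $C$.

\begin{lemma}\label{lin}
Fix a linear algorithm. For each large $t$, let $\Phi^t$ be a matrix with $t$ rows, and let $\mathscr I=\mathscr I_t$ satisfy $\vol\Phi^t_{\mathscr I}>0$. Then for some $\lambda\in[m,L]$,
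\[
\limsup_{t\to\infty}\frac1t\log\frac{\vol(S_t(\lambda)\Phi^t)_{\mathscr I}}{\vol\Phi^t_{\mathscr I}}\ge-\gamma .
\]
\end{lemma}

\textit{Proof:}
Define
\[
q_t(\lambda)=\det\big((\Phi^t_{\mathscr I})^T(S_t(\lambda)\Phi^t)_{\mathscr I}\big)\big/\big(\vol\Phi^t_{\mathscr I}\big)^2 .
\]
Then $q_t(0)=1$. By the Cauchy--Binet formula, $|q_t(\lambda)|$ is at most the ratio of volumes in the lemma, and $q_t$ is a linear combination of minors of $S_t(\lambda)$. Since $\det(I+\lambda C_t)=1$, Jacobi's identity shows that each such minor is, up to sign, a minor of $I+\lambda C_t$. Hence $q_t$ is a polynomial of degree at most $t$.

Let $u_t=t^{-1}\log|q_t|+\gamma$. On the complement of $[m,L]$ in the Riemann sphere, let $\Gamma$ be the Green function with pole at infinity, and let $\omega$ be the harmonic measure at $0$. Then $\Gamma(0)=\log(\xi+\sqrt{\xi^2-1})=\gamma$, where $\xi=\frac{L+m}{L-m}$. The function $\log|q_t|-t\Gamma$ is subharmonic and bounded above on this domain. Hence
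\begin{equation}\label{mean}
\int u_t\,d\omega\ge0.
\end{equation}

Suppose the lemma is false, so that $\limsup_tu_t(\lambda)<0$ for every $\lambda\in[m,L]$. The closed sets $\{\lambda\in[m,L]:u_t(\lambda)\le0\text{ for all }t\ge T\}$ then cover $[m,L]$, so one of them has positive measure. By Lemma \ref{classical}(c), the $u_t$ with $t\ge T$ are uniformly bounded above on $[m,L]$. Fatou's lemma gives $\limsup_t\int u_t\,d\omega<0$, which contradicts (\ref{mean}).
\hfill$\blacksquare$

It remains to find monomials whose volume matches Lemma \ref{half}. We choose the exponents with an arccosine density. This choice is suggested by the limit shape of Young diagrams \cite{ls,vk}, and the calculation below is a version of the hook integral in those papers.

\begin{lemma}\label{volume}
Let $\tau>0$. For large $t$, there are integers $0\le k_1<\dots<k_n$, with $n=(2/\pi+o(1))\tau\sqrt t$, such that $\Phi^t=[c_{k_i}(\tau)s^{k_i}]_{0\le s<t,\,1\le i\le n}$ satisfies
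\[
\log\vol\Phi^t\ge\big(\tau^2/4-o(1)\big)t.
\]
\end{lemma}

\textit{Proof:}
Let $T=t-1$ and $N=\tau\sqrt T$. The function $\psi(x)=\frac2\pi\arccos x$ on $[0,1]$ has integral $2/\pi$. Put $n=\lfloor2N/\pi\rfloor$, define $x_i$ by $\int_0^{x_i}\psi=i/N$, and set $k_i=\lfloor Nx_i\rfloor$. Since $\psi\le1$, the $k_i$ are distinct. They are at most $N$, and $N^{-1}\sum_i\delta_{k_i/N}$ converges weakly to $\psi(x)\,dx$.

By Lemma \ref{classical}(a), there is $M=M(\tau)$ such that $T^{-1}\int_0^Tq^2\le M\sum_{s<t}q(s)^2$ whenever $\deg q\le N$. Comparing the Gram matrices of these two quadratic forms, and using Cauchy's determinant for $[1/(k_i+k_j+1)]$, we obtain
\begin{equation}\label{cauchy}
(\vol\Phi^t)^2\ge M^{-n}\prod_i\frac{(N/2)^{4k_i}}{(2k_i+1)\,k_i!^4}\;\prod_{i\ne j}\frac{|k_i-k_j|}{k_i+k_j+1}.
\end{equation}
By Stirling's formula, the $i$th factor of the first product has logarithm $4Nx(1-\log2x)+O(\log N)$, where $x=k_i/N$. For small $\varepsilon>0$, the pairs with $|k_i-k_j|\le\varepsilon N$ contribute $O(N^2\varepsilon\log(1/\varepsilon))$ to the logarithm of the second product, because the $k_i$ are distinct integers. Weak convergence applies to the other pairs. Hence $N^{-2}$ times the logarithm of the right side of (\ref{cauchy}) tends to
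\[
\Theta=\int_0^1\big(4x(1-\log2x)+u(x)\big)\psi(x)\,dx,\qquad
u(x)=\int_0^1\log\frac{|x-y|}{x+y}\,\psi(y)\,dy .
\]

The function $u$ is the convolution of $\log|\cdot|$ with the odd extension of $\psi$. The distributional derivative of this extension is $2\delta_0-\frac2\pi(1-y^2)^{-1/2}\mathbf 1_{|y|<1}$. Recall that $\frac1\pi\int_{-1}^1\log|x-y|\,(1-y^2)^{-1/2}dy=-\log2$ for $|x|\le1$. Thus $u'(x)=2\log2x$ on $(0,1)$. As $u(0)=0$, we get $u(x)=-2x(1-\log2x)$. Integrating by parts and putting $x=\cos\vartheta$,
\[
\Theta=\int_0^12x(1-\log2x)\psi(x)\,dx
=\frac2\pi\int_0^{\pi/2}\cos^2\vartheta\,\Big(\frac32-\log(2\cos\vartheta)\Big)d\vartheta=\frac34-\frac14=\frac12 .
\]
Here we used $\log(2\cos\vartheta)=\cos2\vartheta-\frac12\cos4\vartheta+\cdots$. Since $N^2=\tau^2T$, the lemma follows.
\hfill$\blacksquare$

We can now prove the theorems.

\textit{Proof of Theorem \ref{thm1}:}
First consider a general algorithm on $\ell^2$. For $j\ge1$, let $\tau_j=\tau_*+1/j$, so that $\tau_j^2/4>\gamma$. The matrices of Lemma \ref{volume} for $\tau_j$ satisfy $(\rho^t\vol\Phi^t)^{1/n}\ge e^{\delta_j\sqrt t}$ for some $\delta_j>0$ and all large $t$. Choose such a time $t_j$ with $c\,2^{-j}t_j^{-1/2}e^{\delta_j\sqrt{t_j}}\ge j$. Apply Lemma \ref{general} with $t=t_j$, with all rows, with $\varepsilon=2^{-j}$, and with
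\[
\phi_j(s)=2^{-j}\big(c_{k_i}(\tau_j)s^{k_i}\big)_{i=1}^n .
\]
This gives random problems $(\Delta_j,A_j\phi_j)$ on spaces $\R^{p_j}$, which we take to be independent. Identify $\ell^2$ with $\bigoplus_j\R^{p_j}$, and put
\begin{equation}\label{sum}
\Delta=\bigoplus_j\Delta_j,\qquad x^*=\bigoplus_jA_j\phi_j.
\end{equation}
Each block of $x^*$ is a polynomial. Once $k$ exceeds the degrees of the first $j$ blocks, we have $\|a_k\|\le c_k(\tau_j)$. Hence $\tau(x^*)\le\tau_*$.

Condition on the seed and on all blocks except the $j$th. The $j$th components of the queries and estimates then form a deterministic general algorithm on $\R^{p_j}$. Thus $\sup_t\|e(t)\|\ge j$ with probability at least $1-2^{-j}$. As $j$ is arbitrary, the error is almost surely unbounded. By Fubini's theorem, there is a fixed realization of (\ref{sum}) for which it is unbounded for almost every seed.

Now consider a linear algorithm on $\R$. Suppose that its error is bounded for every $\lambda\in[m,L]$ and every $x^*$ with $\tau(x^*)\le\tau_*$. These $x^*$ form a Fr\'echet space under the increasing norms $\|x^*\|_j=\sup_k|a_k|/c_k(\tau_j)$, and each $e(t)$ is a continuous linear functional on this space. By the Banach--Steinhaus theorem, for each $\lambda$ there are $j$ and $M$ such that $\sup_t|e(t)|\le M\|x^*\|_j$.

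Take $\Phi^t$ from Lemma \ref{volume} with $\tau=\tau_*$, so that $\log\vol\Phi^t\ge(\gamma-o(1))t$. Let $r=(\tau_*/\tau_j)^2<1$. The $i$th column of $S_t(\lambda)\Phi^t$ has norm at most $M\sqrt t\,r^{k_i}$. Hadamard's inequality gives
\[
\vol\big(S_t(\lambda)\Phi^t\big)\le(M\sqrt t)^nr^{n(n-1)/2}.
\]
Since $n^2/t$ has a positive limit, the right side decays exponentially in $t$. So the upper limit in Lemma \ref{lin}, taken with all rows, is less than $-\gamma$ for every $\lambda$. This is a contradiction.
\hfill$\blacksquare$

\textit{Proof of Theorem \ref{thm2}:}
Choose $0<\tau_j<\tau_*$ increasing to $\tau_*$. The kernels $K^{\tau_j}$ increase, and Lemma \ref{half} gives
\[
\limsup_td_t(K^{\tau_j})\le e^{\tau_j^2/2}<e^{2\gamma}=\rho^{-2}.
\]
Apply Lemma \ref{synthesis} with $w(t)=(1+t)^4\cosh(\beta\sqrt t)$, which is entire of type $\beta$. If $\tau(x^*)<\tau_*-\beta$, then $\tau(wx^*)<\tau_j$ for some $j$. The Taylor coefficients of $wx^*$, divided by $c_k(\tau_j)$, then decay geometrically. Hence $wx^*$ is dominated by $K^{\tau_j}$, and $\|e(t)\|=O(t^3/w(t))=O(t^{-1}e^{-\beta\sqrt t})$.
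\hfill$\blacksquare$

\textit{Proof of Theorem \ref{thm3}:}
(i) Choose $\sigma'\in(\sigma,\frac12)$ and $R'$ with $R<R'<R_{\sigma'}$. Let $K$ and $v$ be as in Lemma \ref{small} for $\sigma'$ and $R'$. Then $\limsup_t\log d_t(K)\le2\gamma(R'/R_{\sigma'})^2<2\gamma$. If $x^*$ has order at most $\sigma$, then $\sum_kk!^{2/\sigma'}\|a_k\|^2<\infty$, so $vx^*$ is dominated by $K$. Lemma \ref{synthesis}, with $w=v$ and $K^j=K$, gives $\|e(t)\|=O(t^3e^{-R'\sqrt{t\log t}})$. This implies (\ref{rate}).

(ii) Let $\chi=\frac1{2\sigma}-1$ and $\nu=\sqrt{2\gamma/\chi}$, so that $\nu R_\sigma=2\gamma$. For large $t$, put
\[
n=\big\lceil\nu\sqrt{t/\log t}\,\big\rceil,\qquad h=\Big\lfloor\frac t{n\log t}\Big\rfloor,\qquad
\mathscr I=\{t-1-ih:0\le i<n\}.
\]
All times in $\mathscr I$ are $(1-o(1))t$. Let $\phi(s)=(k!^{-1/\sigma}s^k)_{0\le k<n}$, and let $\Phi^t$ be the corresponding matrix. Both $\log h$ and $\log n$ are $(\frac12+o(1))\log t$. Vandermonde's formula therefore gives
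\begin{equation}\label{vandermonde}
\log\vol\Phi^t_{\mathscr I}=\sum_{k<n}\Big(k\log h+\big(1-\tfrac1\sigma\big)\log k!\Big)=-\big(\tfrac\chi2+o(1)\big)n^2\log t=-(\gamma+o(1))t.
\end{equation}
The right side of (\ref{volbound}) is thus $\exp\big(-(R_\sigma+o(1))\sqrt{t\log t}\big)$.

For a general algorithm, form (\ref{sum}) from the maps $2^{-j}\phi$ at times $t_j$. Since $R>R_\sigma$, we can take $t_j$ so large that $\sup_se^{R\sqrt{s\log s}}\|e(s)\|\ge j$ with probability at least $1-2^{-j}$. The resulting $x^*$ has $\|a_k\|\le k!^{-1/\sigma}$. We conclude by Fubini's theorem as before.

For a linear algorithm on $\R$, suppose that (\ref{rate}) always holds. Fix $\lambda$, and apply the Banach--Steinhaus theorem in the Banach space with norm $\sup_kk!^{1/\sigma}|a_k|$. It shows that every entry of $(S_t(\lambda)\Phi^t)_{\mathscr I}$ has modulus at most $\exp(-(R-o(1))\sqrt{t\log t})$. By Hadamard's inequality and (\ref{vandermonde}), the upper limit in Lemma \ref{lin} is at most $-\nu R+\gamma<-\gamma$. This holds for every $\lambda$, which is a contradiction.
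\hfill$\blacksquare$

\section{Illustrative Example}\label{sec4}
Consider the scalar optimal points
\begin{equation}\label{example}
x^*(t)=\sum_{k\ge0}u_k\frac{t^k}{(2k)!},
\end{equation}
where $(u_k)$ is an unknown bounded sequence. Each has type at most $1$, and every scalar optimal point of type less than $1$ has this form.

No algorithm with finitely many constant parameters, as in \cite{wps}, tracks this family. Such an algorithm satisfies $D(\mathsf z)x=-\lambda\tilde N(\mathsf z)e$, where $\mathsf z$ is the forward shift, and $D\ne0$ and $\tilde N$ are polynomials. If $e$ is bounded, then so is $D(\mathsf z)x^*$. Take $u_k\equiv1$, so that $x^*(t)=\cosh\sqrt t$, and write $D(z)=(z-1)^nD_1(z)$ with $D_1(1)\ne0$. Then
\[
D(\mathsf z)x^*(t)\sim D_1(1)\,(2\sqrt t)^{-n}\cosh\sqrt t,
\]
which is unbounded for every number $n$ of integrators.

With time-varying gains, the answer depends on the condition number. The critical value in Corollary \ref{cor} is $\coth^2(1/8)\approx64.67$. If $\kappa=64$, then $\tau_*=2\sqrt{\log(9/7)}\approx1.003$, and the algorithm of Theorem \ref{thm2} with $\beta=0$ tracks every trajectory (\ref{example}) with zero steady-state error. If $\kappa=65$, then $\tau_*\approx0.999$. By Theorem \ref{thm1}, every linear algorithm then has unbounded error for some trajectory (\ref{example}) and some $\lambda\in[m,L]$. When the $u_k$ are vectors in $\ell^2$, nonlinear and randomized algorithms fail as well.

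\section{CONCLUSIONS}\label{sec5}
For quadratic costs with a fixed Hessian and one exact gradient per step, exact tracking extends from polynomials to all entire optimal points of growth below order $\frac12$ and type $2\sqrt{\log(1/\rho)}$. It fails once that type is included, for linear algorithms in any dimension and for general algorithms in infinite dimension. For orders $\sigma\in(0,\frac12)$, we also found the critical constant in the convergence rate.

Three questions remain open. Theorem \ref{thm2} does not identify the best exponent $\beta$ for a given type below the threshold. Our lower bounds do not cover nonlinear algorithms in a fixed finite dimension. Finally, our algorithms store all past gradients and assume exact arithmetic, and we have not determined how much memory or precision is necessary.

\begin{thebibliography}{99}
\bibitem{madden} L.~Madden, S.~Becker, and E.~Dall'Anese, ``Bounds for the tracking error of first-order online optimization methods,'' \emph{J. Optim. Theory Appl.}, vol.~189, pp.~437--457, 2021.
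\bibitem{bastianello} N.~Bastianello, R.~Carli, and S.~Zampieri, ``Internal model-based online optimization,'' \emph{IEEE Trans. Automat. Control}, vol.~69, pp.~689--696, 2024.
\bibitem{imp} G.~Bianchin and B.~Van Scoy, ``The internal model principle of time-varying optimization,'' arXiv:2407.08037, 2024.
\bibitem{weerelt} W.~J.~A. van Weerelt, L.~Zhang, S.~Zhang, and N.~Bastianello, ``Self-identifying internal model-based online optimization,'' arXiv:2511.20411, 2025.
\bibitem{wps} A.~Wu, I.~R. Petersen, and I.~Shames, ``A fundamental convergence rate bound for gradient based online optimization algorithms with exact tracking,'' arXiv:2508.21335, 2025.
\bibitem{kt} P.~Khargonekar and A.~Tannenbaum, ``Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty,'' \emph{IEEE Trans. Automat. Control}, vol.~30, pp.~1005--1013, 1985.
\bibitem{ups} V.~Ugrinovskii, I.~R. Petersen, and I.~Shames, ``A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions,'' \emph{Automatica}, vol.~155, 111129, 2023.
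\bibitem{vsb1} B.~Van Scoy and G.~Bianchin, ``Temporal variabilities limit convergence rates in gradient-based online optimization,'' arXiv:2510.12512, 2025.
\bibitem{vsb2} B.~Van Scoy and G.~Bianchin, ``Convex synthesis of first-order methods for time-varying smooth strongly convex optimization,'' arXiv:2604.09926, 2026.
\bibitem{nair} G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, pp.~413--436, 2004.
\bibitem{dewilde} P.~Dewilde and A.-J. van der Veen, \emph{Time-Varying Systems and Computations}. Kluwer, 1998.
\bibitem{chewi} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, and S.~Narayanan, ``Query lower bounds for log-concave sampling,'' \emph{J. ACM}, vol.~71, no.~4, 2024.
\bibitem{dem} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer, ``The matrix-vector complexity of $Ax=b$,'' arXiv:2602.04842, 2026.
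\bibitem{shamir} O.~Shamir, ``A simple complexity lower bound for solving $Ax=b$,'' arXiv:2609.10874, 2026.
\bibitem{boas} R.~P. Boas, \emph{Entire Functions}. Academic Press, 1954.
\bibitem{cr} D.~Coppersmith and T.~J. Rivlin, ``The growth of polynomials bounded at equally spaced points,'' \emph{SIAM J. Math. Anal.}, vol.~23, pp.~970--983, 1992.
\bibitem{trefethen} L.~N. Trefethen, \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem{be} P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{ls} B.~F. Logan and L.~A. Shepp, ``A variational problem for random Young tableaux,'' \emph{Adv. Math.}, vol.~26, pp.~206--222, 1977.
\bibitem{vk} A.~M. Vershik and S.~V. Kerov, ``Asymptotics of the Plancherel measure of the symmetric group and the limiting form of Young tableaux,'' \emph{Soviet Math. Dokl.}, vol.~18, pp.~527--531, 1977.
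\end{thebibliography}

\end{document}
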